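\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}{Example}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\V}{\mathcal V}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\dist}{\operatorname{dist}}

\title{From local maps to trees:\\ the price of recursive partitioning is $\sqrt d$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local averaging escapes the curse of dimensionality when the regression function is nearly constant on a few large axis-parallel boxes. We determine how much of this gain is available to regression trees. Our main result is geometric: any $N$ boxes in $\RR^d$, possibly overlapping, can be replaced by one tree with $N^{\sqrt d}$ leaves whose approximation error on each box is at most the oscillation of the function on that box, both up to logarithmic factors. Consequently, for every covariate distribution, if boxes give the rate $n^{-1/(\kappa+2)}$ for a Lipschitz function, then a data-driven tree attains the rate of dimension $\min(d,\kappa\sqrt d)$. No honest tree or forest does better when $d$ is a perfect square, and for other $d$ the factor $\sqrt d$ cannot be lowered by more than one. The result also bears on the size of axis-parallel binary space partitions of tilings by $N$ boxes. The known bounds were $N^{(d+1)/3}$ from above and less than $N^{1.62}$ from below. We show that the true exponent is $d^{1/2+o(1)}$, and that it is of order $\sqrt d$ for general disjoint boxes.
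\end{abstract}

\section{Introduction}

Let $(X,Y)$ take values in $[0,1]^d\times\RR$, and suppose that $g(x)=\EE[Y|X=x]$ is to be estimated from $n$ independent observations. For Lipschitz $g$ the optimal rate is $n^{-1/(d+2)}$ \cite{stone}. Regression trees \cite{cart} are expected to do better on favourable problems, since their leaves can stay long in the directions along which $g$ hardly varies.

Bettinger, Portier and Saumard \cite{bps} make this expectation precise through \emph{local maps}, which assign to each point $x$ a set $\V(x)\ni x$ over which the responses are averaged. When these sets are axis-parallel boxes and the noise is sub-Gaussian, their argument shows that, with probability at least $1-2\delta$ and for all $x$,
\begin{equation}\label{eq:bps}
|\hat g_\V(x)-g(x)|\le \sqrt{\frac{2\sigma^2\log((n+1)^{2d}/\delta)}{\#\{i:X_i\in\V(x)\}}}+\osc(g,\V(x)),
\end{equation}
where $\osc(g,V)=\sup_Vg-\inf_Vg$. They bound the oscillation by $\sum_jL_j(V)h_j(V)$, with $L_j(V)$ the directional Lipschitz constants and $h_j(V)$ the side lengths. Their paper ends by calling for splitting rules that exploit this anisotropy, so that the rate depends on the intrinsic dimension of the problem.

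Inequality \eqref{eq:bps} holds for arbitrary boxes. The leaves of a tree are far from arbitrary: they are disjoint, and every split runs through a whole node, including the parts where it is not wanted. Existing theory says little about the cost of this constraint. Oracle inequalities for least squares trees \cite{donoho,cg,xgt} compare the estimator with the best \emph{tree}. Adaptive rates for CART \cite{xct} assume that single splits capture a fixed share of the local variation. Among negative results, \cite{ckt} concerns a particular splitting rule, and \cite{tay} concerns additive functions, for which large boxes of small oscillation need not exist at all. The closest result is due to Chatterjee and Goswami \cite{cg}, who treat signals that are piecewise polynomial on a tiling by $N$ boxes. They rely on a theorem of Hershberger, Suri and T\'oth \cite{hst}, by which such a tiling is refined by a tree with $O(N^{(d+1)/3})$ leaves for $d\ge3$. The lower bound in \cite{hst} has an exponent below $1.62$ in every dimension. A basic question is therefore open: \emph{how much of what boxes can achieve is within the reach of a tree?}

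In this work we answer this question. Theorem \ref{th:main} converts any $N$ boxes into a tree of depth $\sqrt d\log_2N+O(\log\log N)$, while preserving the bias term of \eqref{eq:bps} at every point up to a factor of order $\log N$. No regularity of $g$ is needed, and the boxes may overlap. We draw three consequences, stated in terms of the intrinsic dimension $\kappa$ for which $N$ boxes achieve a bias of order $N^{-1/\kappa}$. The minimax rate is then $n^{-1/(\kappa+2)}$, up to a logarithm.
\begin{itemize}
\item[(i)] A data-driven honest tree attains the rate of dimension $\min(d,\kappa\sqrt d)$ in mean square, up to logarithms. This holds for every covariate distribution and without knowledge of $\kappa$.
\item[(ii)] No honest forest does better than dimension $\min(d,\kappa d/\lceil\sqrt d\,\rceil)$, whatever its splitting rule and its number of trees. The two bounds agree when $d$ is a perfect square. Honest trees and forests then escape the curse of dimensionality if and only if $\kappa<\sqrt d$.
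\item[(iii)] The exponent $(d+1)/3$ of \cite{hst} can be replaced by $\sqrt d$, but not by less than $c\sqrt d/\log^2d$. For disjoint boxes that need not tile, the exponent is of exact order $\sqrt d$.
\end{itemize}

Section \ref{s2} sets up the framework. Section \ref{s3} explains why the error has to be integrated and states the conversion theorem. Section \ref{s4} presents the three applications, and Section \ref{s5} lists what remains open. Proofs are in the Appendix.

\section{Mathematical background}\label{s2}

\subsection{Regression set-up}

We write $P^X$ for the law of $X$, which is an arbitrary distribution on $[0,1]^d$, and $\|\cdot\|$ for the norm of $L_2(P^X)$. The statistical results use the following assumptions.
\begin{itemize}
\item[(D)] The pairs $(X_i,Y_i)$, $i=1,\dots,n$, are independent copies of $(X,Y)$, and $n\ge3$.
\item[(E)] For some $\sigma>0$, the noise $\varepsilon=Y-g(X)$ satisfies $\EE[e^{t\varepsilon}|X]\le e^{t^2\sigma^2/2}$ for all $t\in\RR$.
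\item[(B)] The function $g$ is defined on the whole cube, and $|g|\le1$.
\end{itemize}

\subsection{Local maps, trees and forests}

A \emph{box} is a product of $d$ subintervals of $[0,1]$, each end being open or closed. A \emph{tree} is obtained from the cube by finitely many successive splits of a cell according to a test $x_j\le t$ or $x_j<t$. A \emph{tree function} is constant on each leaf of a tree. A tree defines a local map, which sends $x$ to its leaf.

\begin{definition}
A forest is an average $\hat g=M^{-1}\sum_{b=1}^M\hat g_b$. Here $\hat g_b(x)$ is the mean of the $Y_i$ such that $i\in J_b$ and $X_i\in\V_b(x)$, where $J_b\subset\{1,\dots,n\}$, $\V_b$ is the local map of a tree, and $0/0=0$. The forest is honest if, given a random seed independent of the data, $M$ and the sets $J_b$ are fixed and each $\V_b$ is a measurable function of $(X_i)_{i\le n}$ and $(Y_i)_{i\notin J_b}$. An honest tree is an honest forest with $M=1$.
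\end{definition}

This covers purely random forests, median forests, and the subsampled honest forests of \cite{wa}. An observation may serve to build one tree and be averaged in another.

\subsection{Intrinsic dimension}

We measure the complexity of a problem by the bias term of \eqref{eq:bps} that $N$ boxes can achieve.

\begin{definition}
For $N\ge1$, let
$$a_N=\inf_\V\Big(\int\osc(g,\V(x))^2\,dP^X(x)\Big)^{1/2},$$
where $\V$ ranges over the measurable local maps that take at most $N$ distinct values, all of them boxes. For $0<\kappa\le d$ and $A>0$, let $\mathcal P(\kappa)$ be the set of regression problems satisfying (E) and (B) such that $g$ is $A$-Lipschitz and $a_N\le AN^{-1/\kappa}$ for all $N\ge1$.
\end{definition}

Below, $c$ and $C$ are positive constants depending at most on $(d,\sigma,\kappa,A)$, and $C_d$ depends only on $d$. In the examples, $A$ is taken large enough.

\begin{example}[classical structures]
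Every Lipschitz function satisfying (B) has $\kappa=d$. One can take $\kappa=k$ if $g$ depends on $k$ coordinates, or if the support of $P^X$ is covered by $O(h^{-k})$ cubes of side $h$ for all $h\le1$.
\end{example}

\begin{example}[relevant variables that change with the location]
Arrange the coordinates in rows and let $g(x)=\max_i\min_jx_{ij}$. Then $t\le g(x)\le t+\epsilon$ if and only if some row has all its entries at least $t$ and every row has an entry at most $t+\epsilon$. This set is a union of $C_d$ overlapping boxes. Hence one can take $\kappa=1$, although every variable matters.
\end{example}

The next proposition is routine. It serves as a benchmark, and its upper bound is attained by a decision list \cite{rivest} of boxes.

\begin{proposition}\label{pr:minimax}
Under (D), with the infimum taken over all estimators,
$$c\,n^{-2/(\kappa+2)}\le\inf_{\hat g}\sup_{\mathcal P(\kappa)}\EE\|\hat g-g\|^2\le C\Big(\frac{\log n}n\Big)^{2/(\kappa+2)}.$$
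\end{proposition}

\section{Turning a local map into a tree}\label{s3}

\subsection{Leading example}

One might first hope to match \eqref{eq:bps} uniformly in $x$. This would require \emph{every} leaf to be large, and that fails already for $\kappa=1$. Put $y_j=x_j-1/2$, and let $g_0(x)$ be $\min\{\max_jy_j,\,\max_j(-y_j)\}$ truncated to $[0,1/4]$. This function is $1$-Lipschitz.

\begin{proposition}\label{pr:sliver}
Let $d\ge2$ and $0<\epsilon\le1/4$. The cube is covered by at most $C_d/\epsilon$ boxes of volume at least $2^{-d}\epsilon$ on which $g_0$ oscillates by at most $\epsilon$. However, any tree on whose leaves $g_0$ oscillates by less than $\epsilon$ has a leaf of volume at most $(2\epsilon)^{d-1}$.
\end{proposition}

For uniform covariates, consider the population form of \eqref{eq:bps},
$$\sup_x\big\{(nP^X(\V(x)))^{-1/2}+\osc(g_0,\V(x))\big\}.$$
It is at most $Cn^{-1/3}$ for a suitable local map, and at least $cn^{-1/(d+1)}$ for every tree. In the uniform bound, trees may thus lose almost the whole benefit of anisotropy because of one thin leaf. Such a leaf is harmless for the integrated error, where the variance is governed by the \emph{number} of leaves.

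\subsection{The conversion theorem}

The following deterministic statement is our main result.

\begin{theorem}\label{th:main}
Let $g:[0,1]^d\to\RR$ be bounded and let $\mathcal B$ be any family of $N$ boxes. Let $R$ be the smallest positive integer such that $2^R>N(1+2R)^d$. There is a tree function $f$, with $|f|\le\sup|g|$ and depth at most $\sqrt d\,(R+d/2)$, such that
$$|f(x)-g(x)|\le(2R+2)\osc(g,B)\qquad\text{for all }B\in\mathcal B\text{ and }x\in B.$$
Moreover $R\le C_d\log(2N)$, and the tree has at most $C_dN^{\sqrt d}(\log 2N)^{d\sqrt d}$ leaves.
\end{theorem}

The guarantee is local: each box is treated at its own accuracy, and $f=g$ on every box where $g$ is constant. The boxes need not cover the cube.

Here is the idea. Say that a box \emph{ages} by one each time the current cell is split in a direction in which the box does not span the cell. Split positions can be chosen so that every box meeting the cell has age less than $R$. In round $r=0,\dots,R-1$ we select a box of age at most $r$, and we split once in each direction in which it does not span the cell. This ages every box disjoint from the selected one, so that after $R$ rounds the remaining boxes carry compatible values of $g$. Let $t_j$ be the number of splits in direction $j$ along a branch. Round $r$ increases $\sum_jt_j^2$ by at most $2r+d$. In the end $\sum_jt_j^2$ is at most about $R^2$, and the factor $\sqrt d$ comes from the Cauchy--Schwarz inequality.

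Several ingredients have antecedents. Querying the variables of one certificate in order to make progress on all conflicting ones is the classical proof that decision tree depth is at most quadratic in certificate complexity \cite{bdw}; see \cite{eh} for a version in terms of size. Weighted median splits appear in \cite{chan}, and the bound on a squared norm recalls the analysis of the perceptron \cite{novikoff}.

\section{Applications}\label{s4}

\subsection{An oracle inequality with respect to all local maps}

Divide the sample into three blocks of size at least $\lfloor n/3\rfloor$, and proceed as follows.
\begin{enumerate}
\item Call \emph{candidate} any tree function with values in $n^{-1}\mathbb Z\cap[-1,1]$ whose tests are of the form $x_j\le t$, where $t$ is $-1$ or the $j$-th coordinate of a covariate in the first block. Empty cells are allowed.
\item Select a candidate that minimizes the residual sum of squares on the second block plus $(4+8\sigma^2)\,T\log(48dn^2)$, where $T$ is its number of leaves.
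\item Keep its tree, and average the responses of the third block over each leaf.
\end{enumerate}
The result $\hat g_{\rm tree}$ is an honest tree. Penalized trees of this kind are standard \cite{donoho,cg,xgt}. What is new below is the oracle, which ranges over all local maps made of finitely many boxes.

\begin{theorem}\label{th:upper}
Under (D), (E) and (B), for every distribution $P^X$ and with $C$ depending only on $(d,\sigma)$,
$$\EE\|\hat g_{\rm tree}-g\|^2\le C\inf_{N\ge1}\Big\{a_N^2(\log2N)^2+N^{\sqrt d}(\log2N)^{d\sqrt d}\,\frac{\log n}n\Big\}.$$
Moreover, with $\kappa^+=\min(d,\kappa\sqrt d)$,
$$\sup_{\mathcal P(\kappa)}\EE\|\hat g_{\rm tree}-g\|^2\le C(\log n)^{d\sqrt d+1}\,n^{-2/(\kappa^++2)}.$$
\end{theorem}

\subsection{The limits of trees and forests}

The factor $\sqrt d$ cannot be removed by a better splitting rule, nor by averaging honest trees.

\begin{theorem}\label{th:lower}
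Let $s=\lceil\sqrt d\,\rceil$ and $\kappa^-=\min(d,\kappa d/s)$.
\begin{itemize}
\item[(i)] For every $n\ge3$, there is a problem in $\mathcal P(\kappa)$ with Gaussian noise on which, under (D), every honest forest satisfies $\EE\|\hat g-g\|^2\ge c\,n^{-2/(\kappa^-+2)}$.
\item[(ii)] For every $T\ge1$, there is a problem in $\mathcal P(\kappa)$ on which every tree function $f$ with at most $T$ leaves satisfies $\|f-g\|\ge c\,T^{-1/\kappa^-}$.
\end{itemize}
In both cases the covariates are independent, with a joint density bounded by $2^d$. If $\kappa\ge1$, both statements also hold with $X$ uniform on the cube and $\kappa^-=\min(d,\kappa d/(2s-1))$.
\end{theorem}

The problem in (i) does not depend on the forest, so the bound holds even if the splits are chosen with full knowledge of $g$. Statement (ii) does not use honesty. For instance, CART has at most $n$ leaves, so its worst-case error is at least $cn^{-1/\kappa^-}$ under any stopping or pruning rule. Since $d/s>\sqrt d-1$, Theorems \ref{th:upper} and \ref{th:lower} nearly match in every dimension. For perfect squares they give the exact exponent.

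\begin{corollary}
If $d$ is a perfect square, then as $n\to\infty$,
$$\inf_{\hat g}\sup_{\mathcal P(\kappa)}\big(\EE\|\hat g-g\|^2\big)^{1/2}=n^{-1/(\min(d,\,\kappa\sqrt d)+2)+o(1)},$$
whether the infimum is over honest trees or over honest forests.
\end{corollary}

With $100$ covariates, a problem of intrinsic dimension $2$ may look $20$-dimensional to every honest forest, but never worse than that to $\hat g_{\rm tree}$. At intrinsic dimension $10$, honest forests may gain nothing over a regular grid.

\subsection{Binary space partitions}

Say that a tree \emph{separates} a family of pairwise disjoint boxes if each leaf meets at most one of them. Such a tree is an axis-parallel binary space partition. Let $\omega_{\rm dis}(d)$ be the infimum of the exponents $\omega$ such that any $N$ disjoint boxes are separated by a tree with $O(N^\omega)$ leaves. Define $\omega_{\rm til}(d)$ in the same way for families that tile the cube.

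It is known that $\omega_{\rm dis}(3)=3/2$ \cite{py} and $\omega_{\rm til}(3)=4/3$ \cite{hst}. For larger $d$, the bounds in \cite{hst} place $\omega_{\rm til}(d)$ between a quantity tending to $(1+\sqrt5)/2$ and $(d+1)/3$. The lower bounds for disjoint boxes in \cite{py,dms,hst} all have exponents below $2$.

\begin{theorem}\label{th:bsp}
For every $d\ge1$, with $r=\lfloor\log_4d\rfloor$,
$$\sqrt{d/2}-\frac14\le\omega_{\rm dis}(d)\le\sqrt d\qquad\text{and}\qquad\frac{2^r}{(r+1)^2}\le\omega_{\rm til}(d)\le\sqrt d.$$
\end{theorem}

The upper bound improves on $(d+1)/3$ for all $d\ge7$. The lower bounds adapt the pointers of G\"o\"os, Pitassi and Watson \cite{gpw} and the alternating composition of Ambainis, Kokainis and Kothari \cite{akk}. In the geometric setting, pointers can be stored in a large alphabet at no cost in the exponent. For regression, the bound on $\omega_{\rm til}$ shows that a price $d^{1/2+o(1)}$ is already paid when passing from general box partitions to recursive ones.

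\section{Perspective}\label{s5}

Three questions are left open. The first concerns constants. We have not determined the exact factor when $d$ is not a square, nor for Lipschitz functions with uniform covariates, where our bounds differ by a factor close to two.

The second is computational. Given the boxes, the tree of Theorem \ref{th:main} is built top-down, in time polynomial in $N$ for fixed $d$. The estimator $\hat g_{\rm tree}$, in contrast, requires a global search. We do not know whether a greedy rule can attain its rate.

The third concerns forests that are not honest. Theorem \ref{th:lower}(ii) limits each of their trees, but it does not limit the average.

\begin{thebibliography}{99}\small
\bibitem{akk} A. Ambainis, M. Kokainis and R. Kothari. Nearly optimal separations between communication (or query) complexity and partitions. \emph{Computational Complexity Conference}, 2016.
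\bibitem{barron} A. R. Barron. Complexity regularization with application to artificial neural networks. In \emph{Nonparametric Functional Estimation and Related Topics}, Kluwer, 1991.
\bibitem{bps} J. Bettinger, F. Portier and A. Saumard. Revisiting local regression: shape regularity, uniform rates, and the limits of random splits. arXiv:2606.28641, 2026.
\bibitem{cart} L. Breiman, J. Friedman, R. Olshen and C. Stone. \emph{Classification and Regression Trees}. Wadsworth, 1984.
\bibitem{bdw} H. Buhrman and R. de Wolf. Complexity measures and decision tree complexity: a survey. \emph{Theoret. Comput. Sci.} 288, 2002.
\bibitem{ckt} M. D. Cattaneo, J. M. Klusowski and P. M. Tian. On the pointwise behavior of recursive partitioning and its implications for heterogeneous causal effect estimation. arXiv:2211.10805, 2022.
\bibitem{chan} T. M. Chan. Klee's measure problem made easy. \emph{FOCS}, 2013.
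\bibitem{cg} S. Chatterjee and S. Goswami. Adaptive estimation of multivariate piecewise polynomials and bounded variation functions by optimal decision trees. \emph{Ann. Statist.} 49, 2021.
\bibitem{donoho} D. L. Donoho. CART and best-ortho-basis: a connection. \emph{Ann. Statist.} 25, 1997.
\bibitem{dms} A. Dumitrescu, J. S. B. Mitchell and M. Sharir. Binary space partitions for axis-parallel segments, rectangles, and hyperrectangles. \emph{Discrete Comput. Geom.} 31, 2004.
\bibitem{eh} A. Ehrenfeucht and D. Haussler. Learning decision trees from random examples. \emph{Inform. and Comput.} 82, 1989.
\bibitem{gpw} M. G\"o\"os, T. Pitassi and T. Watson. Deterministic communication vs.\ partition number. \emph{SIAM J. Comput.} 47, 2018.
\bibitem{hst} J. Hershberger, S. Suri and C. D. T\'oth. Binary space partitions of orthogonal subdivisions. \emph{SIAM J. Comput.} 34, 2005.
\bibitem{novikoff} A. B. J. Novikoff. On convergence proofs on perceptrons. \emph{Symposium on the Mathematical Theory of Automata}, 1962.
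\bibitem{py} M. S. Paterson and F. F. Yao. Optimal binary space partitions for orthogonal objects. \emph{J. Algorithms} 13, 1992.
\bibitem{rivest} R. L. Rivest. Learning decision lists. \emph{Machine Learning} 2, 1987.
\bibitem{stone} C. J. Stone. Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.} 10, 1982.
\bibitem{tay} Y. S. Tan, A. Agarwal and B. Yu. A cautionary tale on fitting decision trees to data from additive models: generalization lower bounds. \emph{AISTATS}, 2022.
\bibitem{tsy} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{wa} S. Wager and S. Athey. Estimation and inference of heterogeneous treatment effects using random forests. \emph{J. Amer. Statist. Assoc.} 113, 2018.
\bibitem{xct} Z. Xu, Y. Cai and Y. S. Tan. On stopping rules and spatial adaptation for CART. arXiv:2608.15649, 2026.
\bibitem{xgt} Z. Xu, S. Ghosh and Y. S. Tan. On the statistical optimality of optimal decision trees. arXiv:2603.05340, 2026.
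\end{thebibliography}

\appendix

\section{Proof of the results stated in Section \ref{s3}}

\subsection*{Proof of Proposition \ref{pr:sliver}}

We work in the coordinates $y$. By symmetry, it suffices to cover the points at which $\mu:=\max_jy_j\le\max_j(-y_j)$. If $\mu\le0$, use the box $\{y_j\le0\ \forall j\}$. If $\mu\ge1/4$, use a box $\{y_i\ge1/4,\ y_k\le-1/4\}$. The function $g_0$ is constant on both. Otherwise $t\le\mu<t+\epsilon$ for a multiple $t\in[0,1/4)$ of $\epsilon$, and the point lies in a box
$$\{y_i\ge t,\quad y_k\le-t,\quad y_j\le t+\epsilon\ \forall j\},\qquad i\ne k,$$
on which $t\le g_0\le t+\epsilon$. All these boxes have volume at least $2^{-d}\epsilon$, and there are at most $C_d/\epsilon$ of them.

Now take a tree as in the statement and follow the branch containing $y=0$. For a node $V=\prod_jV_j$ on this branch, let $S_\pm=\{j:\pm\epsilon\in V_j\}$. Each split removes at most one index from these sets. They cannot both have two or more elements at the leaf, for the leaf would then contain $0$ and a point with $y_i=\epsilon$ and $y_k=-\epsilon$, where $g_0\ge\epsilon$. So at some node $V$ one of them is a singleton, say $S_-=\{k\}$.

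This node contains the point $z$ with $z_k=-\epsilon$ and all other coordinates zero, and $g_0(z)=0$. Let $V'\subset V$ be the leaf of $z$, and let $j\ne k$. Then $0\in V'_j$ and $-\epsilon\notin V'_j$. Also $\epsilon\notin V'_j$, since setting $z_j=\epsilon$ raises $g_0$ to $\epsilon$. Hence $V'$ has $d-1$ sides of length at most $2\epsilon$. \qed

\subsection*{Proof of Theorem \ref{th:main}}

Empty boxes can be ignored. For $B\in\mathcal B$ let $I_B=[\inf_Bg,\sup_Bg]$, an interval of length $|I_B|=\osc(g,B)$. If two boxes intersect, so do their intervals.

In each coordinate, the endpoints of the boxes cut $[0,1]$ into finitely many points and intervals. We number these pieces in increasing order. Boxes and cells then become products of integer intervals, and splits are made between consecutive integers. The two \emph{ends} of an integer interval $[l,l']$ are $l-1/2$ and $l'+1/2$.

\paragraph{Step 1: ages.} Let $V=\prod_jV_j$ be a node. A box is \emph{alive} at $V$ if it meets $V$. For such a box $B$, let $e_j(B)\in\{0,1,2\}$ be the number of ends of $B_j$ lying between $\min V_j$ and $\max V_j$. Thus $e_j(B)=0$ if and only if $V_j\subset B_j$.

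Let $t_j$ be the number of splits in direction $j$ on the path from the root to $V$. Let $\tau_j(B)$ be the number of those splits that were made at a node where $e_j(B)>0$. The \emph{age} of $B$ is $\tau(B)=\sum_j\tau_j(B)$. Since $e_j(B)$ cannot increase along a path,
\begin{equation}\label{eq:age}
e_j(B)>0\quad\Longrightarrow\quad\tau_j(B)=t_j.
\end{equation}
We will always have $t_j\le R$. Define the weight of the node by
$$W(V)=\sum_{B\text{ alive}}\ \prod_{j=1}^d2^{\tau_j(B)}\big(1+e_j(B)(R-t_j)\big).$$

\paragraph{Step 2: balanced splits.} \emph{If $t_j<R$ and $V_j=[p,p']$ with $p<p'$, then $V$ has a split in direction $j$ whose two children both have weight at most $W(V)$.}

For an integer interval $J\subset V_j$, let $w(J)$ be the weight of a child with $j$-th side $J$, the counters being updated for one split in direction $j$. The function $w$ is nondecreasing under inclusion, because enlarging $J$ can only add alive boxes and ends. We claim that
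\begin{equation}\label{eq:two}
w([p,i])+w([i,p'])\le2W(V)\qquad\text{for every integer }i\in[p,p'].
\end{equation}
It suffices to compare the $j$-th factors of each box $B$, as the other factors do not change. If $e_j(B)=0$, the $j$-th factor does not change either. If $e=e_j(B)\ge1$, each of these $e$ ends falls in exactly one of the two intervals. The two new factors then sum to at most
$$2^{\tau_j(B)+1}\big(2+e(R-t_j-1)\big)\le2\cdot2^{\tau_j(B)}\big(1+e(R-t_j)\big).$$
This proves \eqref{eq:two}. Taking $i=p$ and $i=p'$ and using monotonicity, we see that $w([p,p])$ and $w([p',p'])$ are at most $W(V)$. Let $i<p'$ be the largest integer with $w([p,i])\le W(V)$. Either $i+1=p'$, or $w([p,i+1])>W(V)$ and we apply \eqref{eq:two} at $i+1$. In both cases $w([i+1,p'])\le W(V)$, so the split between $i$ and $i+1$ is suitable.

All splits below are chosen in this way. The root has weight at most $N(1+2R)^d<2^R$, and an alive box contributes at least $2^{\tau(B)}$. Therefore
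\begin{equation}\label{eq:young}
\tau(B)<R\quad\text{for every box alive at any node.}
\end{equation}

\paragraph{Step 3: the construction.} For $r=0,\dots,R-1$, we treat each current leaf $V$ as follows. Let $\mathcal L$ be the set of alive boxes of age at most $r$, and $\mathcal L_0\subset\mathcal L$ the set of those of age less than $r$. If $\mathcal L$ is empty, do nothing. Otherwise:
\begin{enumerate}
\item Let $B^0$ be a member of $\mathcal L_0$ whose interval is shortest. If $\mathcal L_0$ is empty, let $B^0$ be any member of $\mathcal L$.
\item Start from $B^0$. As long as some member of $\mathcal L$ has an interval that meets the current interval and is strictly less than half as long, move to that member. Call the final box $B^*$.
\item Let $S=\{j:e_j(B^*)>0\}$, computed at $V$. For each $j\in S$ in turn, split all the current pieces of $V$ once in direction $j$.
\end{enumerate}
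Step 2 applies to these splits. Indeed, each round uses each direction at most once, so $t_j\le r<R$ before the split, and the side $V_j$ is still intact and has at least two points.

\paragraph{Step 4: the depth.} By \eqref{eq:age}, round $r$ increases $\sum_jt_j^2$ along any branch by at most
$$\sum_{j\in S}(2t_j+1)=2\sum_{j\in S}\tau_j(B^*)+|S|\le2r+d.$$
At a final leaf, $\sum_jt_j^2\le R(R-1)+dR\le(R+d/2)^2$. Its depth is therefore $\sum_jt_j\le\sqrt d\,(R+d/2)$. By minimality of $R$ we have $2^{R-1}\le N(2R-1)^d$, which gives $R\le C_d\log(2N)$. The number of leaves is at most
$$2^{\sqrt d(R+d/2)}\le\big(2^{1+d/2}N(2R)^d\big)^{\sqrt d}\le C_dN^{\sqrt d}(\log2N)^{d\sqrt d}.$$

\paragraph{Step 5: the error.} We show by induction that, after $r$ rounds, any two boxes $B,B'$ that are alive at the same leaf and have ages less than $r$ satisfy
\begin{equation}\label{eq:inv}
\dist(I_B,I_{B'})\le2r\max(|I_B|,|I_{B'}|).
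\end{equation}
There is nothing to prove for $r=0$. Consider round $r$ at a leaf $V$. A box that is alive with age less than $r+1$ after this round belongs to $\mathcal L$, so we may assume that $\mathcal L$ is not empty. Call such a box \emph{new} if it is not in $\mathcal L_0$. A new box had age $r$ and did not age during the round.

A new box $B$ intersects $B^*$. Otherwise $B_j\cap B^*_j=\emptyset$ for some $j$. Both sides meet $V_j$, so neither contains it. Then $j\in S$ and $e_j(B)>0$, and $B$ would have aged at the split in direction $j$. Hence $I_B$ meets $I_{B^*}$, and the stopping rule in item 2 gives $|I_{B^*}|\le2|I_B|$.

We can now check \eqref{eq:inv} with $r+1$ in place of $r$. For two members of $\mathcal L_0$, it follows from the induction hypothesis. For two new boxes, $\dist(I_B,I_{B'})\le|I_{B^*}|\le2|I_B|$. Finally, let $B$ be new and $B'\in\mathcal L_0$, so that $B^0\in\mathcal L_0$ and $|I_{B^0}|\le|I_{B'}|$. The union of the intervals visited in item 2 is an interval of length at most $2|I_{B^0}|$, which contains $I_{B^0}$ and meets $I_B$. Thus
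$$\dist(I_B,I_{B'})\le2|I_{B^0}|+\dist(I_{B^0},I_{B'})\le(2+2r)|I_{B'}|.$$
This completes the induction.

By \eqref{eq:young}, inequality \eqref{eq:inv} holds with $r=R$ for all the boxes alive at a final leaf. On this leaf, let $f$ be the midpoint of the shortest of their intervals, or $0$ if no box is alive. If $x$ lies in the leaf and in $B$, then $B$ is alive and $g(x)\in I_B$. Hence $|f(x)-g(x)|\le(1/2+2R+1)|I_B|$. \qed

\section{Proof of Theorem \ref{th:upper} and Proposition \ref{pr:minimax}}

We begin with two standard tools. The first is a complexity regularization bound in the style of \cite{barron}.

\begin{lemma}\label{le:pen}
Grant (E) and (B), and let $\lambda=1/(2+4\sigma^2)$. Consider a countable family of functions bounded by $1$, with weights $k(f)$ such that $\sum_fe^{-k(f)}\le1$. If $\hat f$ minimizes $\sum_i(Y_i-f(X_i))^2+2k(f)/\lambda$ over $n'$ independent observations, then
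$$\EE\Big[\frac{\|\hat f-g\|^2}4+\frac{k(\hat f)}{\lambda n'}\Big]\le\inf_f\Big\{\|f-g\|^2+\frac{2k(f)}{\lambda n'}\Big\}.$$
\end{lemma}

\begin{proof}
Let $\Delta_i=f(X_i)-g(X_i)$ and $Q(f)=\sum_i(\Delta_i^2-2\varepsilon_i\Delta_i)$, so that $\hat f$ minimizes $\lambda Q+2k$. Since $2\lambda\sigma^2\le1/2$ and $\lambda\Delta_i^2/2\le1$,
$$\EE\big[e^{-\lambda(\Delta_i^2-2\varepsilon_i\Delta_i)}\,\big|\,X_i\big]\le e^{-\lambda\Delta_i^2/2}\le1-\lambda\Delta_i^2/4.$$
Hence $\EE\sum_f\exp\{\lambda n'\|f-g\|^2/4-\lambda Q(f)-k(f)\}\le1$. Keep only the term $\hat f$ and apply Jensen's inequality. For every $f$, this gives
$$\EE\big[\lambda n'\|\hat f-g\|^2/4+k(\hat f)\big]\le\EE\big[\lambda Q(\hat f)+2k(\hat f)\big]\le\lambda n'\|f-g\|^2+2k(f).\qedhere$$
\end{proof}

The second tool is a rounding argument. Let $f$ be a fixed function bounded by $1$ and determined by $p$ tests of the form $x_j\le t$ or $x_j<t$. Replace each test by $x_j\le\hat t$, where $\hat t$ is the largest $j$-th coordinate in the first block that passes the test, or $-1$ if there is none. The two tests disagree at an independent point $X$ only if $X$ is the strict maximum among the points that pass. By exchangeability, this has probability at most $3/n$. Round also the values to $n^{-1}\mathbb Z\cap[-1,1]$. The resulting function $\tilde f$ satisfies
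\begin{equation}\label{eq:round}
\EE\|\tilde f-f\|^2\le12p/n+n^{-2}.
\end{equation}

\subsection*{Proof of Theorem \ref{th:upper}}

There are at most $(4d(n+1)(2n+1))^T\le(24dn^2)^T$ candidates with $T$ leaves. Given the first block, Lemma \ref{le:pen} therefore applies with $k=T\log(48dn^2)$. Let $\hat f$ be the selected candidate and $\hat T$ its number of leaves. By \eqref{eq:round}, every tree function $f$ bounded by $1$ with $T$ leaves satisfies
$$\EE\big[\|\hat f-g\|^2+\hat T/n\big]\le C\big(\|f-g\|^2+T\log n/n\big).$$

Now condition on the first two blocks. Consider a leaf $V$ with $P^X(V)>0$, containing $K$ points of the third block. Given $K$, the leaf average estimates $\EE[Y|X\in V]$ with mean squared error at most $2(1+\sigma^2)/(K+1)$, and this includes the case $K=0$. Since $K$ is binomial, $\EE[1/(K+1)]\le3/(nP^X(V))$. The conditional means form the orthogonal projection of $g$ on the functions that are constant on the leaves. So the conditional risk of $\hat g_{\rm tree}$ is at most $\|\hat f-g\|^2+6(1+\sigma^2)\hat T/n$, and
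\begin{equation}\label{eq:oracle}
\EE\|\hat g_{\rm tree}-g\|^2\le C\big(\|f-g\|^2+T\log n/n\big).
\end{equation}

For the first claim, take for $f$ the function given by Theorem \ref{th:main} for the boxes of a local map, and then take the infimum over local maps. On $\mathcal P(\kappa)$, the choice $N=\lceil n^{\kappa/(\kappa\sqrt d+2)}\rceil$ gives the second claim when $\kappa\sqrt d\le d$. Otherwise, apply \eqref{eq:oracle} to a regular grid with $\lceil n^{1/(d+2)}\rceil$ intervals per coordinate and use the Lipschitz condition. \qed

\subsection*{Proof of Proposition \ref{pr:minimax}}

A decision list is a sequence of boxes, each with a value. It returns the value of the first box containing $x$, or $0$ if there is none. Given a local map with $N$ boxes, sort them by increasing oscillation and attach to each a value that $g$ takes on it. The error of this list at $x$ is at most $\osc(g,\V(x))$. The list uses at most $2dN$ tests, and after rounding there are at most $((n+1)^{2d}(2n+1))^N$ possibilities. By \eqref{eq:round} and Lemma \ref{le:pen}, least squares over the rounded lists has risk at most $C(a_N^2+N\log n/n)$. The upper bound follows with $N=\lceil(n/\log n)^{\kappa/(\kappa+2)}\rceil$.

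For the lower bound, let $N=\lceil n^{\kappa/(\kappa+2)}\rceil$ and $u=c_0N^{-1/\kappa}$. Let $P^X$ be uniform on $N$ grid points at mutual distances at least $N^{-1/d}/2$, and let the noise be $\mathcal N(0,\sigma^2)$. Since $\kappa\le d$, any assignment of the values $\pm u$ to these points extends to a $4c_0$-Lipschitz function bounded by $u$. Then $a_k\le2u$ for all $k$, and $a_k=0$ for $k>N$. All these problems thus lie in $\mathcal P(\kappa)$ if $c_0$ is small. Changing one sign gives a Kullback--Leibler divergence $2nu^2/(N\sigma^2)\le2c_0^2/\sigma^2$. Assouad's lemma \cite[Theorem 2.12]{tsy} shows that any estimator then gets a fixed fraction of the signs wrong on average. Its worst-case risk is therefore at least $cu^2$. \qed

\section{Proof of Theorems \ref{th:lower} and \ref{th:bsp}}

\subsection*{A preliminary lemma on evasive functions}

Let $\Sigma$ be a finite alphabet and $F:\Sigma^d\to\{-1,1\}$. Suppose that the variables are requested one at a time, in an arbitrary order. We call $F$ \emph{evasive} if there is a rule that answers each request with a symbol, depending only on the requests made so far, in such a way that both values of $F$ remain possible after $d-1$ answers. We extend the rule to the last request by choosing a symbol that makes $F=-1$.

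Let $m\ge1$ be an integer and $h=1/m$. Let $\nu$ be a probability measure on $[0,1]$ with an $h$-periodic density, and put $P=\nu^{\otimes d}$. Let $(E_\alpha)_{\alpha\in\Sigma}$ be disjoint $h$-periodic sets with $\nu(E_\alpha)\ge2\theta>0$. An interval $J$ whose length lies in $[kh,(k+1)h)$, with $k\ge1$, satisfies
\begin{equation}\label{eq:period}
\nu(J\cap E_\alpha)\ge2\theta kh\ge\theta\,\nu(J).
\end{equation}
Let $Z_\pm$ be the union of the sets $\prod_jE_{z_j}$ over the words $z$ with $F(z)=\pm1$, and put $c_1=\theta^{d^2+d}/2$. A side is \emph{short} if its length is less than $h$. A leaf $V$ is \emph{small} if all its sides are short, in which case $P(V)\le h^d$. It is \emph{mixed} if $P(V\cap Z_+)$ and $P(V\cap Z_-)$ are both at least $c_1P(V)$.

\begin{lemma}\label{le:lift}
If $F$ is evasive, then every tree satisfies
$$\sum_{V\ \mathrm{mixed}}P(V)+\sum_{V\ \mathrm{small}}P(V\cap Z_-)\ge c_1.$$
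\end{lemma}

\begin{proof}
Along the path to a node $V$, sides become short one at a time. Submit them to the answering rule in that order. This attaches a symbol $\alpha_j$ to each short side $j$. Let $V^\circ$ be the set of $x\in V$ such that $x_j\in E_{\alpha_j}$ for all short $j$.

Let $\mathcal A_0$ consist of the root. Let $\mathcal A_k$ consist of the nodes at which a $k$-th side becomes short, together with the leaves that have fewer than $k$ short sides. Each $\mathcal A_k$ is a partition of the cube. Take $V\in\mathcal A_k$ with $k<d$. For each side $j$ that is not short, let $\beta_j$ be the answer that the rule would give if $j$ were requested next. By \eqref{eq:period}, the points $x\in V^\circ$ with $x_j\in E_{\beta_j}$ for all such $j$ have mass at least $\theta^dP(V^\circ)$. Each of them lies in $U^\circ$, where $U$ is its cell in $\mathcal A_{k+1}$. By induction, $\sum_{V\in\mathcal A_d}P(V^\circ)\ge\theta^{d^2}$. Splits below $\mathcal A_d$ do not change the attached symbols, so the same bound holds for the sum over the leaves.

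Discard the leaves with $P(V^\circ)<\theta^{d^2}P(V)/2$. The others still satisfy $\sum P(V^\circ)\ge\theta^{d^2}/2$. If one of them is small, then $V^\circ\subset Z_-$. If it is not small, its symbols can be completed to a word with either value of $F$. Then \eqref{eq:period} gives $P(V\cap Z_\pm)\ge\theta^dP(V^\circ)\ge c_1P(V)$, so it is mixed.
\end{proof}

\subsection*{Proof of Theorem \ref{th:lower}}

\paragraph{Step 1: the hard problems.} Arrange the $d$ variables in at most $s$ nonempty rows of at most $s$ entries. For $z\in[-1,1]^d$, let $F(z)$ be the maximum over the rows of the minimum of the row. On $\{-1,1\}^d$ this function is evasive: answer $-1$ to the last request in each row and $+1$ to the others.

Let $\phi$ be $1$-periodic, equal to $-1$ on $[0,1/4]$ and to $1$ on $[1/2,3/4]$, and linear in between. Put
$$g(x)=u\,F\big(\phi(mx_1),\dots,\phi(mx_d)\big),\qquad E_{\pm1}=\{t:\phi(mt)=\pm1\}.$$
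Then $g$ is $8um$-Lipschitz, $|g|\le u$, and $g=\pm u$ on $Z_\pm$. Let $X$ have law $P=\nu^{\otimes d}$, with independent $\mathcal N(0,\sigma^2)$ noise. We use two choices of $\nu$, and Lemma \ref{le:lift} applies to both with $\theta=1/8$. A \emph{transversal} is a choice of one entry in each row.

First, let $\nu$ be uniform on $E_{-1}\cup E_1$, and set $q=s$. Restricting each entry of a row to one interval of $E_1$ gives a box on which $g=u$. Restricting each entry of a transversal to one interval of $E_{-1}$ gives a box on which $g=-u$. At most $Cm^q$ such boxes cover $P$-almost every point. Using the whole cube for the other points, we get $a_N=0$ for $N>Cm^q$. Also $a_N\le2u$ for all $N$.

Second, let $\nu$ be uniform on $[0,1]$, set $q=2s-1$, and assume that $\kappa\ge1$. We have $F(z)\in[t,t']$ if and only if some row has all its entries at least $t$ and some transversal has all its entries at most $t'$. A row and a transversal together involve at most $q$ coordinates, and each of these is restricted to a union of at most $3m$ intervals. Cutting $[-1,1]$ into $K$ equal parts, we cover the cube by $CKm^q$ boxes of oscillation at most $2u/K$. Thus $a_N\le Cu\min(1,m^q/N)$.

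In both cases, $a_N\le Cu(m^q/N)^{1/\kappa}$ for all $N$. The class $\mathcal P(\kappa)$ grows with $\kappa$, so we may assume that $\kappa\le q$, and then $\kappa^-=\kappa d/q$. Take $u=c_0m^{-q/\kappa}$. If $c_0\le\sigma$ is a small enough constant, the problem belongs to $\mathcal P(\kappa)$ for every $m$.

\paragraph{Step 2: statement (ii).} Take $m=\lceil(2T/c_1)^{1/d}\rceil$. The small leaves have total mass at most $Th^d\le c_1/2$. By Lemma \ref{le:lift}, the mixed leaves have total mass at least $c_1/2$. On a mixed leaf $V$, any constant $y$ satisfies
\begin{equation}\label{eq:mixed}
\int_{V\cap(Z_-\cup Z_+)}|y-g|\,dP\ge c_1P(V)\big(|y+u|+|y-u|\big)\ge2c_1uP(V).
\end{equation}
Hence $\|f-g\|\ge c_1^2u\ge cT^{-1/\kappa^-}$.

\paragraph{Step 3: statement (i).} Take $m=\lceil n^{1/(d+2q/\kappa)}\rceil$. Then $nu^2h^d\le c_0^2$ and $u\ge cn^{-1/(\kappa^-+2)}$, so it suffices to show that $\EE\|\hat g-g\|^2\ge cu^2$. We condition on the seed. Let $p_1$ and $p_2$ be the expectations of the two sums in Lemma \ref{le:lift}, averaged over the trees of the forest. Then $p_1+p_2\ge c_1$.

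Suppose first that $p_1\ge c_1/2$. Let $\bar g_b$ be the conditional expectation of $\hat g_b$ given the covariates and $(Y_i)_{i\notin J_b}$. By honesty, $\bar g_b$ equals on each leaf either an average of values of $g$ or $0$, so it lies in $[-u,u]$. With $\chi=\mathbf 1_{Z_-}-\mathbf 1_{Z_+}$, we therefore have $\chi\cdot(\bar g_b-g)=|\bar g_b-g|$ on $Z_-\cup Z_+$. In particular, the biases of different trees cannot cancel there. By \eqref{eq:mixed},
$$\EE\|\hat g-g\|\ge\EE\int\chi\,(\hat g-g)\,dP=\frac1M\sum_b\EE\int\chi\,(\bar g_b-g)\,dP\ge2c_1up_1\ge c_1^2u.$$

Suppose now that $p_2\ge c_1/2$. For $x\in Z_-$, let $\PP_x$ be the law of the sample when $u$ is added to the regression function on $B_x=\{x':\|x'-x\|_\infty\le h\}$. Since $P(B_x)\le(2h)^d$ and $u\le\sigma$, the likelihood ratio $\Lambda_x=d\PP_x/d\PP$ satisfies
$$\EE\Lambda_x^2=\big(1+(e^{u^2/\sigma^2}-1)P(B_x)\big)^n\le\exp(2^{d+1}c_0^2/\sigma^2)\le1+c_1^2/4,$$
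provided that $c_0$ is small enough. The total variation distance between $\PP_x$ and $\PP$ is then at most $c_1/4$.

Under $\PP_x$, condition again on the covariates and on $(Y_i)_{i\notin J_b}$. Since $g(x)=-u$, the conditional expectation of $\hat g_b(x)-g(x)$ is nonnegative. It is at least $u$ if $\V_b(x)$ is small, because then $\V_b(x)\subset B_x$. This remains true if the leaf contains no point of $J_b$, as $\hat g_b(x)=0$ in that case. Consequently
$$\int_{Z_-}\EE\big[\Lambda_x(\hat g(x)-g(x))\big]\,dP(x)\ge\frac uM\sum_b\int_{Z_-}\PP_x(\V_b(x)\text{ is small})\,dP(x)\ge u\Big(p_2-\frac{c_1}4\Big)\ge\frac{c_1u}4.$$
By the Cauchy--Schwarz inequality, the left side is at most $(2\,\EE\|\hat g-g\|^2)^{1/2}$. \qed

\subsection*{Proof of Theorem \ref{th:bsp}}

For the upper bounds, apply Theorem \ref{th:main} to the function equal to $i$ on the $i$-th box and to $0$ elsewhere. Then $f=i$ on the $i$-th box, so no leaf meets two boxes.

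We turn to the lower bounds. Both exponents are nondecreasing in $d$, as one sees by multiplying the boxes by $[0,1]$ and restricting a separating tree to a slice.

\paragraph{Step 1: partitions into subcubes.} Consider a formula with binary AND and OR gates in which each of the $d$ variables occurs once. We write $G_1$ and $G_2$ for the two children of a gate $G$. \emph{Cuts} are sets of variables, defined recursively. A variable is its own cut, a cut of an AND gate is a cut of either child, and a cut of an OR gate is the union of one cut of each child.

The alphabet $\Sigma$ consists of a \emph{blank} and of all labels $\gamma=(\gamma_G)$, with one component for each OR gate $G$. The component $\gamma_G$ ranges over a cyclic group whose elements are identified with the cuts of $G_1$. A \emph{subcube} is a set of words obtained by fixing the symbols of some variables.

For each subformula $G$, we partition the words on its variables into subcubes, some of which are \emph{accepting}. The following two properties will hold.
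\begin{itemize}
\item[(a)] No accepted word is blank on a whole cut of $G$.
\item[(b)] Changing a component $\gamma_{G'}$ of a label, for a gate $G'$ outside $G$, affects neither acceptance nor the set of variables fixed by the subcube of the word.
\end{itemize}
For a single variable, each symbol is a subcube, and the labels are accepted.

For an AND gate, a word rejected by $G_1$ is described by its $G_1$-subcube. Any other word is described by its subcubes for both children, and it is accepted if $G_2$ accepts.

For an OR gate $G$, each accepting subcube of $G_2$ \emph{points} to a cut of $G_1$, namely the sum of the components $\gamma_G$ of the labels that it fixes. There are three kinds of words.
\begin{itemize}
\item A word accepted by $G_1$ is accepted. It is described by its $G_1$-subcube.
\item A word accepted by $G_2$ and blank on the cut pointed to is accepted. It is described by its $G_2$-subcube and by these blanks. By (a), no such word is of the first kind.
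\item Any other word is rejected. It is described by its subcubes for both children and, if $G_2$ accepts, by its symbols on the cut pointed to.
\end{itemize}
In each case the descriptions form a partition into subcubes, and (a) and (b) pass from the children to $G$.

Let $z$ bound the size of a cut, $v$ the number of variables fixed by an accepting subcube, and $w$ the number fixed by any subcube. We can take $z=v=w=1$ for a variable, and then
$$\begin{array}{llll}
\text{AND:}&z=\max(z_1,z_2),&v=v_1+v_2,&w=\max(w_1,\,v_1+w_2),\\[2pt]
\text{OR:}&z=z_1+z_2,&v=\max(v_1,\,z_1+v_2),&w=w_1+\max(w_2,\,z_1+v_2).
\end{array}$$

\paragraph{Step 2: acceptance is evasive.} We show by induction that each $G$ has an answering rule with the following property. When one variable remains, making it blank produces a blank cut of $G$, and some label makes $G$ accept. This is clear for a single variable.

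At a gate, use the rules of the children. When the last variable of one child is requested while the other child is unfinished, answer with a label that makes the former accept if $G$ is an AND gate, and with a blank if $G$ is an OR gate.

Now consider the very last variable. A blank produces a blank cut of $G$. A label that makes its child accept also makes $G$ accept, except possibly when $G$ is an OR gate and this child is $G_2$. In that case $G_1$ has a blank cut. The last variable is fixed by the accepting subcube of $G_2$, since otherwise making it blank would contradict (a). By (b), we can adjust its component $\gamma_G$ so that the subcube points to the blank cut of $G_1$. Then $G$ accepts.

By (a), the function $F$ equal to $1$ on accepted words and to $-1$ on the others is therefore evasive.

\paragraph{Step 3: from subcubes to boxes.} Divide each of the $m$ periods of $[0,1]$ into $|\Sigma|$ equal intervals, one for each symbol. This defines the sets $E_\alpha$, and we take $\nu$ uniform. A subcube that fixes $k$ variables corresponds to $m^k$ disjoint boxes. We obtain a tiling by at most $C_dm^w$ boxes, of which at most $C_dm^v$ are accepting.

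Suppose that a tree with $T$ leaves separates the accepting boxes, as it does if it separates the tiling. Cut each leaf into at most $2d+1$ pieces along the faces of the accepting box that it meets, if any. The new tree has no mixed leaf of positive volume, so Lemma \ref{le:lift} gives $(2d+1)Th^d\ge c_1$. The constant $c_1$ does not depend on $m$. Letting $m\to\infty$, we find that $\omega_{\rm dis}(d)\ge d/v$ and $\omega_{\rm til}(d)\ge d/w$.

\paragraph{Step 4: two formulas.} Fix $k\ge1$. Let $G^{(1)}$ be an AND of $k$ variables. For $2\le i\le k$, let $G^{(i)}$ be the OR of $G^{(i-1)}$, as first child, and of an AND of $k-i+1$ new variables. Then $G^{(i)}$ has $z=i$ and $v=k$. Since $G^{(k)}$ has $k(k+1)/2$ variables, $\omega_{\rm dis}(d)\ge(k+1)/2$ whenever $k(k+1)/2\le d$. The largest such $k$ satisfies $(k+3/2)^2>2d$, which gives the first lower bound.

Next, let $H_0$ be a variable, and let $H_{r+1}$ be the OR of two ANDs, each of two copies of $H_r$. The formula $H_r$ has $4^r$ variables. The recursions give $z_r=2^r$ and $v_{r+1}=2v_r+z_r$, so $v_r=2^r(1+r/2)$. Since $z_r\le v_r\le w_r$, they also give $w_{r+1}\le2w_r+3v_r$. By induction, $w_r\le2^r(r+1)^2$. Hence $\omega_{\rm til}(4^r)\ge2^r/(r+1)^2$. \qed

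\end{document}
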